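\documentclass[letterpaper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm,geometry}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{pro}[teo]{Problem}
\newtheorem{algo}[teo]{Algorithm}
\theoremstyle{definition}
\newtheorem{defi}[teo]{Definition}
\newtheorem{rem}[teo]{Remark}
\newtheorem{ejem}[teo]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\renewcommand{\H}{\mathcal H}
\newcommand{\cB}{\mathscr B}
\newcommand{\cT}{\mathcal T}
\newcommand{\bB}{\bm B}
\newcommand{\one}{\bm 1}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}

\title[From forward methods to splitting methods]{Transferring Linear Rates and Step-Sizes from Stationary Forward Methods to Splitting Methods for Monotone Inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

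\begin{document}

\begin{abstract}
We ask what is lost when a method for the equation $Bx=0$ is extended to the inclusion $0\in Ax+Bx$, where $A$ is an arbitrary maximally monotone operator. We consider classes of nonlinear operators $B$ that have a common Lipschitz constant, contain a positive multiple of the identity, and are stable under translations, rescalings, direct sums, and compressions to subspaces. We prove that every stationary linear multistep method that converges uniformly on such a class with linear rate $\varrho$ has, for each $\rho\in\left]\varrho,1\right[$, an extension with rate $\rho$. The extension has finite memory and uses the same activations of $B$ and one resolvent of $A$ per iteration. No Lyapunov function is assumed. This proves a conjecture of Lessard, Recht, and Packard up to an arbitrarily small loss in the rate, and does so beyond the setting of optimization. For uniformly strongly monotone classes that are also closed under pointwise weak limits, we deduce that the minimax errors of arbitrary deterministic methods after $N$ rounds of parallel activations, with and without $A$, agree up to a factor independent of $N$. For merely monotone classes containing zero, we show that a single-point method satisfying a Lyapunov inequality for $A=0$ has a weakly convergent extension with the same step-size, also in the presence of a normal cone to a vector subspace.

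\bigskip
\noindent\textbf{Keywords.} {\it Splitting algorithms, monotone operator theory, partial inverse, multistep methods, multipliers, oracle complexity}

\bigskip
\noindent 2020 {\it Mathematics Subject Classification.} 47H05, 47J25, 65K05, 90C25, 90C60.
\end{abstract}

\maketitle

\section{Introduction}
We study the design of splitting methods for the inclusion below.

\begin{pro}\label{prob:main}
Let $\H$ be a real Hilbert space, let $A\colon\H\to2^\H$ be maximally monotone, let $B_1,\dots,B_m\colon\H\to\H$ be Lipschitzian, set $B=B_1+\dots+B_m$, and let $V$ be a closed vector subspace of $\H$. Assuming that a solution exists,
\begin{equation}
\text{find}\quad x\in\H\quad\text{such that}\quad 0\in Ax+Bx+N_Vx.
\end{equation}
\end{pro}

Rold\'an \cite{Roldan} treats the case in which $m=2$, $B_1$ is monotone and $\beta$-Lipschitzian, and $B_2$ is $\zeta^{-1}$-cocoercive. He removes $N_V$ by means of Spingarn's partial inverse \cite{Spingarn} and then applies one of the recurrences
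\begin{align}
y_{n+1}&=J_{\lambda A}\big(y_n-\lambda(2B_1y_n-B_1y_{n-1}+B_2y_n)\big),\label{eq:FHRB}\\
y_{n+1}&=J_{\lambda A}\big(y_n-\lambda(B_1y_n+B_2y_n)\big)-\lambda(B_1y_n-B_1y_{n-1}).\label{eq:FSDR}
\end{align}
The first is the forward-half-reflected-backward method \cite{MT}, which converges for $\lambda<2/(4\beta+\zeta)$. The second extends the shadow-Douglas--Rachford method \cite{CMT}. They are two ways of inserting a resolvent into the same forward method,
\begin{equation}\label{eq:OG}
y_{n+1}=y_n-\lambda(2B_1y_n-B_1y_{n-1}+B_2y_n),
\end{equation}
and the way chosen affects the guarantees. When $B_2=0$, \eqref{eq:FSDR} is proved to converge for $\lambda\beta<1/3$, and \eqref{eq:FHRB} for $\lambda\beta<1/2$. Shehu \cite{Shehu} shows with a rotation that the bound $1/2$ is sharp, although \eqref{eq:OG} converges on the same rotation for $\lambda\beta<1/\sqrt3$. By contrast, the term $N_V$ in \cite{Roldan} does not reduce the step-size, because the compressions $P_VB_iP_V$ keep the properties of the operators $B_i$. We show that this stability under compressions also makes it possible to insert $A$ itself essentially without loss.

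A related question is known in optimization. Lessard, Recht, and Packard \cite{LRP} conjectured that every convergent linear time-invariant first-order method has a proximal variant with precisely the same rate; see \cite[Section~I]{LLN}. The closest result we know is due to Li, Lestas, and Nagahara \cite{LLN}. They obtain the same rate bound when $B$ is the gradient of a smooth strongly convex function and $A$ is a normal cone. They assume a sign condition on the method and a quadratic Lyapunov function coming from a pointwise integral quadratic constraint. Bok and Altschuler \cite{BA} transfer certain optimized methods to composite minimization, subject to inequalities that must be checked for each method. Upadhyaya, Berg Thomsen, Dieuleveut, and Taylor \cite{UTDT} give proximal versions, with unchanged rates, of two optimal methods for smooth strongly convex minimization.

Our results hold for every \emph{admissible} class of operators (Definition~\ref{def:adm}). The usual classes defined by Lipschitz continuity together with monotonicity, strong monotonicity, cocoercivity, or the existence of a convex potential are admissible.
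\begin{enumerate}
\item Let $V=\H$. If a stationary multistep forward method has a uniform linear rate $\varrho$, then for every $\rho\in\left]\varrho,1\right[$ it has an extension, with one resolvent per iteration, that satisfies
\[
\|x_n-s\|\le\frac{2\rho^n}{1-\rho}\|x_0-s\|
\]
for every $A$ and every solution $s$ (Theorem~\ref{teo:rate}). Only the rate is assumed, and the constant of the forward method does not appear in this bound. For methods that activate the operators at one point per iteration, normal cones to vector subspaces are the worst maximally monotone operators (Corollary~\ref{cor:worst}).
\item Let $V=\H$ and $m=1$, and let the class be closed under pointwise weak limits. Denote by $\tau_N$ and $\widehat\tau_N$ the minimax relative errors of deterministic methods, without and with $A$, after $N$ rounds of finitely many simultaneous activations of $B$. The methods may be adaptive and nonlinear. If $\rho_*=\inf_N\tau_N^{1/N}<1$, then (Theorem~\ref{teo:oracle})
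\[
\rho_*^N\le\tau_N\le\widehat\tau_N\le\frac{2}{1-\rho_*}\,\rho_*^N\qquad\text{for every }N.
\]
\item For monotone classes containing zero, a single-point forward method that satisfies the Lyapunov condition of Definition~\ref{def:diss} has a weakly convergent extension with the same step-size (Theorem~\ref{teo:weak}). It solves Problem~\ref{prob:main} with one activation of each $B_i$, one resolvent, and two projections per iteration (Corollary~\ref{cor:PI}).
\end{enumerate}
The extensions are obtained by a separation argument, and they may store more vectors than the forward method. We do not obtain the endpoint $\rho=\varrho$ in (1), and (2) counts rounds rather than individual activations.

The proofs draw on several known ideas. The convexity of sets of quadratic data underlies the lossless S-procedure \cite{MegT} and performance estimation \cite{DTeb}. Multipliers for orthogonality constraints are used to design methods in \cite{DT}. The factorization of noncausal multipliers goes back to \cite{ZF}, and the resisting oracle to \cite{NY}. The new observation is that stability under compressions forces the existence of a multiplier that acts on the iterates alone, and that its two factors define a splitting method.

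Section~\ref{sec:notation} collects the notation and the facts that we cite. The three theorems are proved in Section~\ref{sec:mr}. Section~\ref{sec:app} deals with partial inverses, sums of maximally monotone operators, and two examples.

\section{Notations and Preliminaries}\label{sec:notation}
All Hilbert spaces are real. We write $\zer A$ for the set of zeros of $A$ and $J_A=(\id+A)^{-1}$ for its resolvent. The projection onto a closed vector subspace $V$ is $P_V$, and its normal cone is $N_V$. The partial inverse $A_V$ is defined by
\[
v\in A_Vx\quad\Leftrightarrow\quad P_Vv+P_{V^\bot}x\in A(P_Vx+P_{V^\bot}v).
\]
If $A$ is maximally monotone, then so is $A_V$, and \cite{Spingarn}
\begin{equation}\label{eq:resPI}
J_{A_V}=P_VJ_A+P_{V^\bot}(\id-J_A).
\end{equation}
See \cite{BC} for background on monotone operators.

Below, $\bB=(B_1,\dots,B_m)$ is a tuple of operators from a Hilbert space to itself, and $B=\sum_iB_i$. The space may vary with the tuple. We call $\bB$ \emph{centered} if $B_i0=0$ for every $i$.

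\begin{defi}\label{def:adm}
A class $\cB$ of $m$-tuples is \emph{admissible} if the following hold.
\begin{enumerate}
\item[(C1)] Its operators have a common Lipschitz constant.
\item[(C2)] If $\bB\in\cB$ acts on $\H$, $t>0$, and $s,c_1,\dots,c_m\in\H$, then $(x\mapsto t^{-1}B_i(s+tx)+c_i)_i\in\cB$.
\item[(C3)] If $\bB,\bB'\in\cB$, then $(B_i\oplus B_i')_i\in\cB$.
\item[(C4)] There are real numbers $\mu_1,\dots,\mu_m$ with $\mu=\sum_i\mu_i>0$ such that $(\mu_i\id)_i\in\cB$ on every Hilbert space. We fix such a tuple and call it the \emph{scalar member}.
\item[(C5)] If $\bB\in\cB$ acts on $\H$ and $U\colon\mathcal G\to\H$ is a linear isometry, then the \emph{compression} $(U^*B_iU)_i$ belongs to $\cB$.
\end{enumerate}
\end{defi}

Each of the following properties of $B_i$ is preserved by the operations in (C2), (C3), and (C5): being Lipschitzian, strongly monotone, or cocoercive with a given constant; being monotone; being the gradient of a convex function; being affine. Any combination of them that satisfies (C1) and (C4) therefore defines an admissible class.

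Real matrices act on vectors with entries in $\H$ in the natural way, and $B_i$ acts on $\H^p$ componentwise. We set $\one=(1,\dots,1)^\top\in\R^p$. For a Laurent polynomial $X(q)=\sum_jX_{[j]}q^j$ with real matrix coefficients and a sequence $v$, we write $(Xv)_n=\sum_jX_{[j]}v_{n-j}$. Given $\rho\in\left]0,1\right]$, let $\ell^2_\rho$ be the Hilbert space of two-sided sequences in $\H^p$ with scalar product
\[
\scal{u}{v}_\rho=\sum_{n\in\mathbb Z}\rho^{-2n}\scal{u_n}{v_n}.
\]
The adjoint of $X$ on $\ell^2_\rho$ is $X^\sharp(q)=X(\rho^{-2}/q)^\top$. We set $\mathbb D_\rho=\{q\in\mathbb C:|q|\le1/\rho\}$. On $\partial\mathbb D_\rho$ we have $X^\sharp(q)=X(q)^*$.

We use the following case of a theorem of Gohberg and Krein \cite{GK}; see also \cite{CG}.

\begin{prop}\label{prop:GK}
Let $X$ be a square matrix Laurent polynomial whose Hermitian part is positive definite on $\partial\mathbb D_\rho$. Then there is a unique factorization $X=X_-X_+$ on $\partial\mathbb D_\rho$ such that $X_+^{\pm1}$ are holomorphic inside the circle, $X_-^{\pm1}$ are holomorphic outside it, including at $\infty$, all four are continuous up to the circle, and $X_-(\infty)=I$.
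\end{prop}

By uniqueness, the factors have real coefficients if $X$ does.

\section{Main Results}\label{sec:mr}
In this section there is no term $N_V$; it is restored in Section~\ref{sec:app}. We first introduce the algorithm and prove two propositions. Each of the remaining subsections contains one theorem.

\subsection{Backward Extension of a Forward Method}
\begin{defi}
A \emph{forward method with $p$ points} is a family $(G,Q_1,\dots,Q_m)$ of real $p\times p$ matrix polynomials of degree at most $d$ such that, for some $\sigma\in\R^p$,
\begin{equation}\label{eq:cons}
G(0)=I,\qquad G(1)\one=0,\qquad Q_i(0)=0,\qquad Q_i(1)\one=\sigma\quad(1\le i\le m).
\end{equation}
Given $\bB$, the \emph{residual} of a sequence $y$ in $\H^p$ is
\[
r=Gy+\sum_{i=1}^mQ_iB_iy.
\]
An \emph{orbit} is a sequence $(y_n)_{n\ge1-d}$ with $r_n=0$ for all $n\ge1$. The method has \emph{rate} $\varrho\in\left]0,1\right[$ on $\cB$ if there is $c>0$ such that, for every $\bB\in\cB$, every $s\in\zer B$, and every orbit,
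\begin{equation}\label{eq:defrate}
(\forall n\ge1)\quad\|y_n-\one s\|^2\le c\varrho^{2n}\sum_{j=1-d}^0\|y_j-\one s\|^2.
\end{equation}
\end{defi}

The conditions at $q=0$ say that $y_n$ is computed explicitly from earlier iterates, so its $p$ components can be processed in parallel. Those at $q=1$ make the zeros of $B$ fixed points. If a column of $Q_i$ vanishes, then $B_i$ need not be activated at the corresponding point. For instance, \eqref{eq:OG} has $p=1$, $G=1-q$, $Q_1=\lambda(2q-q^2)$, and $Q_2=\lambda q$.

A \emph{backward extension} of a forward method is a pair $(F,h)$ of real matrix polynomials, of sizes $p\times p$ and $1\times p$, such that
\begin{equation}\label{eq:ext}
F(0)=I,\qquad h(1)\one=1,\qquad\gamma:=h(0)\phi>0,\qquad\text{where }\phi:=F(1)\sigma.
\end{equation}

\begin{algo}\label{algo:main}
Let $(F,h)$ be a backward extension, set $e=\max\{d+\deg F,\deg h\}$, let $y_{1-e},\dots,y_0\in\H^p$, and iterate
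\begin{equation}
(\forall n\ge1)\quad\left\lfloor
\begin{aligned}
&v_n=-\sum_{j=1}^e\Big((FG)_{[j]}y_{n-j}+\sum_{i=1}^m(FQ_i)_{[j]}B_iy_{n-j}\Big)\\
&u_n=h_{[0]}v_n+\sum_{j=1}^eh_{[j]}y_{n-j}\\
&x_n=J_{\gamma A}u_n\\
&y_n=v_n-\phi\,(u_n-x_n)/\gamma.
\end{aligned}\right.
\end{equation}
\end{algo}

An iteration uses the activations of the forward method and one resolvent. Since $(Fr)_n=y_n-v_n$, the recurrence is equivalent, through $a_n=(u_n-x_n)/\gamma$, to
\begin{equation}\label{eq:implicit}
(Fr)_n=-\phi a_n,\qquad x_n=(hy)_n,\qquad a_n\in Ax_n.
\end{equation}
In particular, if $A=0$ and the initial points lie on an orbit of the forward method, then the algorithm follows that orbit. The rate of an extension on a family of pairs $(A,\bB)$ is defined by \eqref{eq:defrate}, with $e$ in place of $d$ and $s\in\zer(A+B)$.

A \emph{form} is a fixed real linear combination of finitely many scalar products $\scal{y_j^k}{y_{j'}^{k'}}$ and $\scal{y_j^k}{B_iy_{j'}^{k'}}$, where superscripts denote components. Products of two operator values are not allowed. Hence the value of a form does not change when $\bB$ is compressed to a subspace containing the points involved. This is the reason for the next result.

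\begin{prop}\label{prop:mult}
Fix a forward method and an admissible class $\cB$. Let $T\ge1$ and let $\Phi$ be a form in $y_{1-d},\dots,y_T$ that is nonnegative on all orbits of centered members of $\cB$.
\begin{enumerate}
\item[(i)] For every $\varepsilon>0$ there are matrices $M_{nj}\in\R^{p\times p}$ such that, for every centered $\bB\in\cB$ and arbitrary $y_{1-d},\dots,y_T$,
\begin{equation}\label{eq:mult}
\Phi+\varepsilon\sum_{j=1-d}^T\|y_j\|^2+\sum_{n=1}^T\sum_{j=1-d}^T\scal{r_n}{M_{nj}y_j}\ge0.
\end{equation}
\item[(ii)] If $p=1$, $\sigma\ne0$, and $\cB$ contains the zero tuple on $\R$, then the same holds with $\varepsilon=0$.
\end{enumerate}
\end{prop}

\begin{proof}
A \emph{datum} is a centered $\bB\in\cB$ together with points $y_{1-d},\dots,y_T$. Let $\Gamma$ be the finite array of the forms $\scal{r_n^k}{y_j^l}$, with $1\le n\le T$ and $1-d\le j\le T$. The double sum in \eqref{eq:mult} is a general linear functional $M\cdot\Gamma$ of this array. Replacing a datum by $((tB_i(\cdot/t))_i,ty)$ multiplies every form by $t^2$, and forms are additive under direct sums. Thus, by (C1)--(C3), the set $K$ of pairs $(\Phi,\Gamma)$ given by data with $\sum_j\|y_j\|^2=1$ is bounded and convex. We claim that
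\begin{equation}\label{eq:claim}
(t,0)\in\overline K\quad\Rightarrow\quad t\ge0.
\end{equation}

Take normalized data $(\bB^\nu,y^\nu)$ with $(\Phi^\nu,\Gamma^\nu)\to(t,0)$. Compress each $\bB^\nu$ to the span of the components of $y^\nu$. After passing to a subsequence, we may assume that all the data live on the same Euclidean space, that $y_j^\nu\to y_j$, and that $B_i^\nu y_j^\nu\to b_{i,j}$. Let $W$ be the span of the components of the points $y_j$. Since $\Gamma^\nu\to0$, the components of the limiting residuals are orthogonal to $W$, that is,
\[
(Gy)_n+\sum_i(Q_iP_Wb_i)_n=0\qquad(1\le n\le T).
\]
Let $z^\nu$ be the orbit of the compression of $\bB^\nu$ to $W$ that starts from $y_{1-d},\dots,y_0$. By (C1) and induction on $n$, we have $z_n^\nu\to y_n$ and $P_WB_i^\nu z_n^\nu\to P_Wb_{i,n}$ for $n\le T$. The values of $\Phi$ on these orbits are nonnegative and converge to $t$. This proves \eqref{eq:claim}.

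(i): Separate the compact convex set $\overline K$ strictly from the half-line $\{(t,0):t\le-\varepsilon\}$. We obtain $\lambda\ge0$, $M$, and $\delta>0$ such that $\lambda(\Phi+\varepsilon)+M\cdot\Gamma\ge\delta$ on $K$. Since $K$ is bounded, the left-hand side remains nonnegative when $\lambda$ is slightly increased. Dividing by the new $\lambda>0$ and using homogeneity gives \eqref{eq:mult}.

(ii): The pairs $(\Phi+t,\Gamma)$, over all data and all $t\ge0$, make up a convex cone. By \eqref{eq:claim}, it does not contain $(-1,0)$. Hence there is $(\lambda,M)\neq0$ with $\lambda\ge0$ and $\lambda\Phi+M\cdot\Gamma\ge0$ on all data. It remains to exclude $\lambda=0$.

Suppose that $\lambda=0$, and let $\theta\in[0,1]$. The tuple $(\theta\mu_i\id)_i$ on $\R$ belongs to $\cB$, being a compression of the direct sum of the scalar member and the zero tuple. For this tuple, $\sum_nr_n\sum_jM_{nj}y_j$ is a nonnegative quadratic function of the independent coordinates $y_{1-d},\dots,y_0,r_1,\dots,r_T$, and it vanishes when $r=0$. Its derivatives with respect to the $r_n$ vanish there as well. So $\sum_jM_{nj}y_j=0$ on all real orbits, and hence on all complex orbits.

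Put $Q=\sum_i\mu_iQ_i$. If $G(q)+\theta Q(q)=0$, then $y_j=q^{-j}$ is a complex orbit. Since $Q(1)=\mu\sigma\ne0$, the function $-G/Q$ is holomorphic near $1$. It vanishes at $1$ and is not constant, so it takes all small positive values $\theta$. Each Laurent polynomial $\sum_jM_{nj}q^{-j}$ therefore has infinitely many zeros. Thus $M=0$, a contradiction.
\end{proof}

The second proposition turns a multiplier into a backward extension. The signs that are needed come from the scalar member. From now on,
\[
R=G+\sum_i\mu_iQ_i.
\]
Given $s\in\H$, we set $\bar y=y-\one s$ and $\bar B_i=B_i(s+\cdot)-B_is$. By \eqref{eq:cons}, the residual of $\bar y$ for the centered tuple $\bar\bB$ is $\bar r=r-\sigma Bs$.

\begin{prop}\label{prop:fact}
Let $\rho\in\left]0,1\right]$ and suppose that $R(q)$ is invertible for every $q\in\mathbb D_\rho$. Let $M$ be a real $p\times p$ Laurent polynomial such that, for some $\delta>0$, $\scal{Ry}{My}_\rho\ge\delta\|y\|_\rho^2$ for all finitely supported sequences $y$ in $\R^p$. Then there are real matrix polynomials $F$ and $H$, invertible on $\mathbb D_\rho$, with the following properties.
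\begin{enumerate}
\item[(i)] $M=F^\sharp H$.
\item[(ii)] With $\phi=F(1)\sigma$, the number $w=\phi^\top H(1)\one$ is positive, and $F$ and $h=\phi^\top H/w$ form a backward extension.
\item[(iii)] If $(Fr)_n=-\phi a$ and $x=(hy)_n$, then, for every $s\in\H$,
\begin{equation}\label{eq:key}
\pi_n:=\scal{(F\bar r)_n}{(H\bar y)_n}=-w\scal{a+Bs}{x-s}.
\end{equation}
In particular, if $A$ is maximally monotone and $s\in\zer(A+B)$, then $\pi_n\le0$ for all $n\ge1$ along Algorithm~\ref{algo:main}.
\end{enumerate}
\end{prop}

\begin{proof}
(i): By complexification and Parseval's identity, the Hermitian part of $R^\sharp M$ is at least $\delta I$ on $\partial\mathbb D_\rho$. Write $R^\sharp M=X_-X_+$ as in Proposition~\ref{prop:GK}, and set $H=X_+$ and $F=X_-^\sharp R^{-1}$. Both are continuous and invertible on $\mathbb D_\rho$ and holomorphic in its interior, and $F^\sharp H=M$ on the circle. The identities
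\[
H=(F^\sharp)^{-1}M\qquad\text{and}\qquad F=(H^\sharp)^{-1}M^\sharp
\]
continue them to entire functions of polynomial growth. Hence they are polynomials. Replacing $(F,H)$ by $(F(0)^{-1}F,F(0)^\top H)$, we get $F(0)=I$.

(ii): Let $Z=H(FR)^{-1}$. On the circle, $(FR)^*Z(FR)=R^*M$, so the Hermitian part of $Z$ is positive definite there. By the minimum principle for harmonic functions, it is positive definite on all of $\mathbb D_\rho$, which contains $0$ and $1$. From $R(1)\one=\mu\sigma$ we obtain $\sigma\ne0$ and $\phi\ne0$. Therefore
\[
\frac w\mu=\phi^\top Z(1)\phi>0\qquad\text{and}\qquad w\,h(0)\phi=\phi^\top Z(0)\phi>0.
\]
Since $h(1)\one=1$, \eqref{eq:ext} holds.

(iii): We have $(F\bar r)_n=-\phi(a+Bs)$ and $\phi^\top(H\bar y)_n=w(x-s)$, which gives \eqref{eq:key}. The last assertion follows from \eqref{eq:implicit}, from $-Bs\in As$, and from the monotonicity of $A$.
\end{proof}

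\subsection{Transfer of Linear Rates}
\begin{teo}\label{teo:rate}
Let $\cB$ be admissible, suppose that a forward method has rate $\varrho$ on $\cB$, and let $\rho\in\left]\varrho,1\right[$. Then the method has a backward extension, independent of $A$ and $\bB$, such that the following hold.
\begin{enumerate}
\item[(i)] It has rate $\rho$ on the family of all pairs $(A,\bB)$ with $A$ maximally monotone and $\bB\in\cB$.
\item[(ii)] For every such pair and every $s\in\zer(A+B)$, if Algorithm~\ref{algo:main} starts from $y_{1-e}=\dots=y_0=\one x_0$, then
\begin{equation}\label{eq:bound}
(\forall n\ge1)\quad\|x_n-s\|\le\frac{2\rho^n}{1-\rho}\|x_0-s\|.
\end{equation}
\end{enumerate}
\end{teo}

\begin{proof}
Choose first $T\ge1$ and then $\varepsilon>0$ such that
\begin{equation}\label{eq:T}
c\Big(\frac\varrho\rho\Big)^{2T}\sum_{j=1-d}^0\rho^{2j}\le\frac14\qquad\text{and}\qquad\varepsilon\sum_{j=1-d}^T\rho^{2(j-T)}\le\frac14.
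\end{equation}
By \eqref{eq:defrate}, Proposition~\ref{prop:mult}(i) applies to $\Phi=c\varrho^{2T}\sum_{j=1-d}^0\|y_j\|^2-\|y_T\|^2$. Let $\bB\in\cB$ be centered and let $y\in\ell^2_\rho$. Apply \eqref{eq:mult} to $(y_{j+k})_j$, multiply by $\rho^{-2(k+T)}$, and sum over $k\in\mathbb Z$. All the series converge absolutely by (C1), and \eqref{eq:T} yields
\begin{equation}\label{eq:soft}
\scal{r}{My}_\rho\ge\frac12\|y\|_\rho^2,\qquad\text{where}\quad M(q)=\sum_{n,j}\rho^{2(n-T)}M_{nj}q^{n-j}.
\end{equation}
For the scalar member, $r=Ry$. Moreover, if $R(q)z=0$ with $z\ne0$, then $q\ne0$ and the real and imaginary parts of $(q^{-n}z)_n$ are orbits of the scalar member. Thus $|q|\ge1/\varrho>1/\rho$. Hence Proposition~\ref{prop:fact} applies. Let $F$, $H$, $h$, and $w$ be as given there.

Fix $\bB\in\cB$, a maximally monotone $A$, and $s\in\zer(A+B)$. Let $(y_k)_{k\le n}$ be any bounded sequence. Continue it by imposing $(H\bar y)_k=0$ for $k>n$. Since $H$ is invertible on a disk larger than $\mathbb D_\rho$, the continuation is well defined and $\|\bar y_k\|=O(\rho_1^k)$ as $k\to+\infty$, for some $\rho_1<\rho$. As $\rho<1$ and the past is bounded, $\bar y\in\ell^2_\rho$. Now $\scal{\bar r}{M\bar y}_\rho=\sum_k\rho^{-2k}\pi_k$ and $\pi_k=0$ for $k>n$. Therefore \eqref{eq:soft}, applied to $\bar\bB$, gives
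\begin{equation}\label{eq:hard}
\sum_{k\le n}\rho^{-2k}\pi_k\ge\frac12\rho^{-2n}\|\bar y_n\|^2.
\end{equation}
This inequality involves only the original points $(y_k)_{k\le n}$.

(i): Let $y$ be generated by Algorithm~\ref{algo:main}, and set $y_k=y_{1-e}$ for $k<1-e$. Then $\pi_k\le0$ for $k\ge1$. For $k\le0$, (C1) bounds $|\pi_k|$ by $\sum_{j=1-e}^0\|\bar y_j\|^2$ times a constant independent of $A$ and $\bB$. Since $\sum_{k\le0}\rho^{-2k}=1/(1-\rho^2)$, the assertion follows from \eqref{eq:hard}.

(ii): Here $y_k=\one x_0$ for all $k\le0$. Hence, for $k\le0$,
\[
\pi_k=w\kappa,\qquad\text{where}\quad\kappa=\scal{Bx_0-Bs}{x_0-s}.
\]
Fix $n\ge1$ and put $\bar u_n=u_n-s+\gamma Bs$. Keep $(y_k)_{k<n}$, but replace $y_n$ by $v_n-\phi a$ with $a=\bar u_n/(2\gamma)-Bs$. For the modified sequence, $(Fr)_n=-\phi a$ and $(hy)_n=u_n-\gamma a=s+\bar u_n/2$. So \eqref{eq:key} gives $\pi_n=-w\|\bar u_n\|^2/(4\gamma)$. Since $\pi_k\le0$ for $1\le k<n$, \eqref{eq:hard} implies
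\begin{equation}\label{eq:un}
\|\bar u_n\|^2\le\frac{4\gamma\kappa}{1-\rho^2}\,\rho^{2n}.
\end{equation}
Also $s=J_{\gamma A}(s-\gamma Bs)$, so $\|x_n-s\|\le\|\bar u_n\|$ by nonexpansiveness.

It remains to bound $\gamma\kappa$. If $x_0=s$, then $\kappa=0$ and we are done. Otherwise, set $t=\gamma\kappa/\|x_0-s\|^2$. By \eqref{eq:cons} and \eqref{eq:ext}, $v_1=\one x_0-\phi Bx_0$ and $u_1=x_0-\gamma Bx_0$. Thus $\scal{\bar u_1}{x_0-s}=(1-t)\|x_0-s\|^2$. The Cauchy--Schwarz inequality and \eqref{eq:un} with $n=1$ give
\[
(1-t)^2\le\frac{4\rho^2t}{1-\rho^2}.
\]
The two sides are equal at $t=(1-\rho)/(1+\rho)$ and at $t=(1+\rho)/(1-\rho)$, so $t\le(1+\rho)/(1-\rho)$. Substituting this in \eqref{eq:un} proves \eqref{eq:bound}.
\end{proof}

For single-point methods, the compressions determine exactly which rates a backward extension can have.

\begin{cor}\label{cor:worst}
Let $\mathscr F$ be a class satisfying {\rm(C1)--(C4)}, let $\rho\in\left]0,1\right]$, and consider a forward method with $p=1$. The following are equivalent.
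\begin{enumerate}
\item[(i)] The method has a rate smaller than $\rho$ on the class of all compressions of members of $\mathscr F$.
\item[(ii)] Some backward extension has a rate smaller than $\rho$ on the pairs $(A,\bB)$ with $A$ maximally monotone and $\bB\in\mathscr F$.
\item[(iii)] Some backward extension has a rate smaller than $\rho$ on the pairs $(N_V,\bB)$ with $V$ a closed vector subspace and $\bB\in\mathscr F$.
\end{enumerate}
\end{cor}

\begin{proof}
The compressions of members of $\mathscr F$ form an admissible class containing $\mathscr F$. Thus (i)$\Rightarrow$(ii) by Theorem~\ref{teo:rate}, and (ii)$\Rightarrow$(iii) is clear.

Assume (iii). Let $y$ be an orbit of the compression of $\bB\in\mathscr F$ to $V$. The zeros of the compression of $B$ are those of $B+N_V$. We have $y_n\in V$, and the residual for $\bB$ satisfies $r_n\in V^\bot$ for $n\ge1$. Hence \eqref{eq:implicit} holds for $n>e$ with $A=N_V$ and $a_n=-(Fr)_n/\phi$. In other words, $(y_{n+e})_n$ is generated by Algorithm~\ref{algo:main} from $y_1,\dots,y_e$. By (C1), the errors of these points are bounded by a fixed multiple of the initial errors, and (i) follows.
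\end{proof}

\begin{rem}\label{rem:rate}
\begin{enumerate}
\item The proof of Proposition~\ref{prop:fact}(i) gives $\deg F\le T-1$ and $\deg h\le T+d-1$. Thus $e\le T+d-1$, with $T$ as in \eqref{eq:T}.
\item The methods in \cite{LRP} have $m=1$ and the state-space form $\xi_{n+1}=\mathsf A\xi_n+\mathsf bBy_n$, $y_n=\mathsf c\xi_n$, with real matrices $\mathsf A,\mathsf b,\mathsf c$. Suppose that, uniformly over $B\in\cB$ and $s\in\zer B$, we have $\|\xi_n-\xi_*\|\le c\varrho^n\|\xi_0-\xi_*\|$ for a fixed point $\xi_*$ with $\mathsf c\xi_*=s$. Write $q\mathsf c(I-q\mathsf A)^{-1}\mathsf b=-Q(q)/G(q)$ in lowest terms, with $G(0)=1$. Convergence from $\xi_0=0$ for $B=\mu(\id-s)$, $s\neq0$, gives $G(1)=0$, so $(G,Q)$ is a forward method with $p=1$.

The free responses of a minimal realization of this transfer function are all the solutions of the recurrence $Gy=0$ of order $d=\max\{\deg G,\deg Q\}$. They are also free responses of $(\mathsf A,\mathsf c)$. Hence every orbit of $(G,Q)$ is, for $n\ge1$, an output of the state-space method, with $\xi_1$ linear in $(y_j,By_j)_{1-d\le j\le0}$. After centering, it follows that $(G,Q)$ has rate $\varrho$. Theorem~\ref{teo:rate} with $A=\partial g$ then provides a proximal variant with any rate $\rho\in\left]\varrho,1\right[$. This is the sense in which we prove the conjecture of \cite{LRP}.
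\end{enumerate}
\end{rem}

\subsection{Transfer of Step-Sizes}
In this subsection $p=1$ and $\cB$ is a \emph{monotone admissible class}: it is admissible, all its operators $B_i$ are monotone, and it contains the zero tuple on every Hilbert space. If $E$ is a form in $y_0,y_{-1},\dots$, we write $E_n$ for its value at $y_n,y_{n-1},\dots$. For a centered member of $\cB$, set
\[
D_n=\|y_n-y_{n-1}\|^2+\scal{y_{n-1}}{By_{n-1}}\ge0.
\]

\begin{defi}\label{def:diss}
A forward method with $p=1$ is \emph{dissipative} on $\cB$ if the following hold.
\begin{enumerate}
\item[(a)] Its orbits for the scalar member converge to $0$.
\item[(b)] There are a form $E$, a constant $c\ge0$, and integers $\ell,n_0\ge0$ such that every orbit of a centered member of $\cB$ admits real numbers $\mathcal E_n$ with
\[
(\forall n\ge n_0)\qquad\mathcal E_{n+1}+D_{n+1}\le\mathcal E_n\qquad\text{and}\qquad|\mathcal E_n-E_n|\le c\sum_{j=0}^\ell D_{n-j}.
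\]
Here $n_0$ is taken large enough for all the terms to be defined.
\end{enumerate}
\end{defi}

Condition (b) is a Lyapunov inequality for the equation $Bx=0$ alone. No sign is required of $\mathcal E_n$.

\begin{teo}\label{teo:weak}
Suppose that a forward method with $p=1$ is dissipative on a monotone admissible class $\cB$. Then it has a backward extension with the following property. For every $\bB\in\cB$, every maximally monotone $A$ with $\zer(A+B)\ne\varnothing$, and all initial points, the sequences $(x_n)$ and $(y_n)$ of Algorithm~\ref{algo:main} converge weakly to the same point of $\zer(A+B)$, and $\sum_n\|a_n+Bx_n\|^2<+\infty$.
\end{teo}

\begin{proof}
By (a), $R$ has no zero in $\mathbb D_1$. In particular $\sigma=R(1)/\mu\ne0$. Choose $T$ such that $\theta:=T-n_0-2c(\ell+1)\ge1$. By (b), the form
\[
\Phi=E_{n_0}-E_T+c\sum_{j=0}^\ell(D_{n_0-j}+D_{T-j})-\sum_{n=n_0+1}^TD_n
\]
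is nonnegative on the orbits of centered members. Proposition~\ref{prop:mult}(ii) gives numbers $M_{nj}$ such that
\begin{equation}\label{eq:window}
\Phi+\sum_{n,j}M_{nj}\scal{r_n}{y_j}\ge0
\end{equation}
for all centered members and all sequences. Set $M(q)=\sum_{n,j}M_{nj}q^{n-j}$. Summing \eqref{eq:window} over all shifts of a finitely supported sequence gives $\scal r{My}_1\ge\theta\sum_nD_n$. For the scalar member, the right-hand side is at least $\mu\|y\|_1^2$, where $\|\cdot\|_1$ is the norm of $\ell^2_\rho$ for $\rho=1$. Hence Proposition~\ref{prop:fact} applies with $\rho=1$ and provides $F$, $H$, and $h$.

We next build a Lyapunov function for the extension. Call two forms in $y_T,y_{T-1},\dots$ equivalent if their difference is $S_T-S_{T-1}$ for some form $S$. Every form is equivalent to its backward shifts. So $\Phi$ is equivalent to $-\theta D_T$. Since $M(q)=F(1/q)H(q)$, the sum in \eqref{eq:window} is equivalent to $\scal{(Fr)_T}{(Hy)_T}$. Consequently there is a form $S$ such that, for all centered members, all sequences, and all $n$,
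\begin{equation}\label{eq:storage}
S_n-S_{n-1}+D_n\le\scal{(Fr)_n}{(Hy)_n}.
\end{equation}
Given $(y_k)_{k\le n}$, continue it by $(Hy)_k=0$ for $k>n$. Then $y_k\to0$ and $S_k\to0$. Summing \eqref{eq:storage} over the indices larger than $n$ gives $S_n\ge D_{n+1}\ge\|y_{n+1}-y_n\|^2$, that is,
\begin{equation}\label{eq:lower}
S_n\ge H(0)^{-2}\Big\|H(1)y_n+\sum_{j\ge1}H_{[j]}(y_{n+1-j}-y_n)\Big\|^2.
\end{equation}
On a constant sequence with value $z$, $S$ equals $\alpha\|z\|^2+\sum_i\alpha_i\scal z{B_iz}$ for some fixed coefficients. Taking the zero tuple in \eqref{eq:lower} shows that $\alpha\ge H(1)^2/H(0)^2>0$.

Now let $y$ be generated by Algorithm~\ref{algo:main}, extended arbitrarily to $k<1-e$, and let $s\in\zer(A+B)$. Evaluate $S_n$ and $D_n$ at $(\bar\bB,\bar y)$. By \eqref{eq:storage} and Proposition~\ref{prop:fact}(iii), $S_n+D_n\le S_{n-1}$ for $n\ge1$. Since $S_n\ge0$, the sequence $(S_n)$ converges and $\sum_nD_n<+\infty$. Thus $y_n-y_{n-1}\to0$, and \eqref{eq:lower} shows that $(y_n)$ is bounded. Moreover, $0\le\scal{\bar y_n}{\bar B_i\bar y_n}\le D_{n+1}\to0$ for each $i$. By (C1), it follows that
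\[
S_n=\alpha\|y_n-s\|^2+o(1).
\]
Hence $(\|y_n-s\|)_n$ converges for every $s\in\zer(A+B)$.

By \eqref{eq:cons}, \eqref{eq:ext}, and (C1), both $\|x_n-y_n\|$ and $\|(Fr)_n-\phi Bx_n\|$ are bounded by a constant times $\sum_{j=0}^{e-1}\|y_{n-j}-y_{n-j-1}\|$. In view of \eqref{eq:implicit}, we obtain $x_n-y_n\to0$ and $\sum_n\|a_n+Bx_n\|^2<+\infty$. The operator $A+B$ is maximally monotone \cite[Corollary~25.5]{BC}, so its graph is sequentially weak-strong closed. Every weak sequential cluster point of $(y_n)$ is therefore a zero of $A+B$. Opial's lemma \cite[Lemma~2.47]{BC} completes the proof.
\end{proof}

\subsection{Arbitrary Deterministic Methods}
Let $m=1$ and let the underlying space be $\ell^2=\ell^2(\mathbb N)$, with canonical basis $(\mathsf e_j)_{j\ge0}$. In each round, a \emph{deterministic method} selects finitely many points, as an arbitrary function of the answers from earlier rounds, and receives the values of $B$ at these points. After $N$ rounds it returns a point $z$. Define
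\[
\tau_N=\inf_{\text{methods}}\ \sup\Big\{\frac{\|z-s\|}{\|s\|}:B\in\cB\text{ acts on }\ell^2,\ s\in\zer B,\ s\ne0\Big\}.
\]
Define $\widehat\tau_N$ in the same way for the inclusion. Now the supremum also runs over all maximally monotone $A$, we take $s\in\zer(A+B)$, and each round ends with one evaluation of $J_{\gamma A}u$, where $\gamma>0$ and $u$ are chosen by the method.

We call $\cB$ \emph{closed} if $B\in\cB$ whenever a sequence $B^\nu\in\cB$ on $\ell^2$ satisfies $B^\nu x\rightharpoonup Bx$ for every $x$. All the properties listed after Definition~\ref{def:adm} pass to such limits.

\begin{teo}\label{teo:oracle}
Let $\cB$ be a closed admissible class with $m=1$, and suppose that $\rho_*=\inf_{N\ge1}\tau_N^{1/N}<1$. Then, for every $\rho\in\left]\rho_*,1\right[$, some instance of Algorithm~\ref{algo:main} satisfies the conclusions of Theorem~\ref{teo:rate}. Consequently,
\begin{equation}\label{eq:oracle}
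(\forall N\ge1)\qquad\rho_*^N\le\tau_N\le\widehat\tau_N\le\frac2{1-\rho_*}\,\rho_*^N.
\end{equation}
\end{teo}

\begin{proof}
Choose $N$ and $\tau$ with $\tau_N<\tau<\rho^N$. Define sets of formal expressions as follows: $\cT_0=\{0\}$, and $\cT_{k+1}$ consists of the finite rational linear combinations of the symbols $\mathsf B(t)$ with $t\in\cT_k$. These sets are countable and increasing. Let $t(B)$ be the vector obtained from $t$ by reading $\mathsf B$ as $B$. We claim that there is $t\in\cT_N$ such that
\begin{equation}\label{eq:term}
(\forall B\in\cB)(\forall s\in\zer B)\qquad\|t(B)-s\|\le\tau\|s\|.
\end{equation}

\emph{Step 1: if the claim fails, one operator defeats all the expressions.} Enumerate $\cT_N=\{t_1,t_2,\dots\}$ and fix $\nu\ge1$. By (C1)--(C3), the vectors $(\|t_j(B)-s\|^2)_{j\le\nu}$, with $B\in\cB$, $Bs=0$, and $\|s\|=1$, form a bounded convex subset of $\R^\nu$. For each rational probability vector $\omega$, the expression $\sum_j\omega_jt_j\in\cT_N$ violates \eqref{eq:term}. It does so at some $s\ne0$, because all expressions vanish when $B0=0$. By rescaling and convexity of the squared norm, some point of the set satisfies $\sum_j\omega_j\|t_j(B)-s\|^2>\tau^2$. The minimax theorem therefore gives $B^\nu\in\cB$ and a unit vector $s^\nu\in\zer B^\nu$ with
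\begin{equation}\label{eq:bad}
\|t_j(B^\nu)-s^\nu\|^2\ge\tau^2-1/\nu\qquad(1\le j\le\nu).
\end{equation}
Compress $B^\nu$ to the closed span of $s^\nu$ and the vectors $t(B^\nu)$, $t\in\cT_N$, and take the direct sum with $\mu\id$ on $\ell^2$. Neither operation changes these vectors, and $s^\nu$ remains a zero. After a unitary change of coordinates, $B^\nu$ acts on $\ell^2$, $s^\nu=\mathsf e_0$, and $t_j(B^\nu)\in\operatorname{span}\{\mathsf e_0,\dots,\mathsf e_j\}$ for $j\le\nu$.

By (C1) and a diagonal argument, a subsequence of $(B^\nu)$ converges weakly at every point to some $B$. Then $B\in\cB$ and $B\mathsf e_0=0$. Along this subsequence, $t(B^\nu)\to t(B)$ for all $t\in\cT_k$, by induction on $k\le N$. Indeed, strong convergence on $\cT_k$ and (C1) give weak convergence on $\cT_{k+1}$, and each of these sequences eventually lies in a fixed finite-dimensional space.

Let $V_k$ be the closure of $\{t(B):t\in\cT_k\}$. These are nested closed subspaces. By continuity and \eqref{eq:bad},
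\begin{equation}\label{eq:chain}
V_0=\{0\},\qquad B(V_{k-1})\subset V_k\quad(1\le k\le N),\qquad\operatorname{dist}(\mathsf e_0,V_N)\ge\tau.
\end{equation}

\emph{Step 2: a rotated copy of this operator defeats any given method.} Set $W_k=V_k\ominus V_{k-1}$ for $1\le k\le N$, and $W_{N+1}=V_N^\bot$. Fix mutually orthogonal infinite-dimensional closed subspaces $\mathcal G_1,\dots,\mathcal G_{N+1}$ of $\ell^2$. Given a deterministic method, regard its output as a point selected in round $N+1$. We construct a linear isometry $U\colon\ell^2\to\ell^2$ while running the method on
\[
\widehat B=UBU^*+\mu(\id-UU^*).
\]
Once the points of round $k$ have been selected, define $U$ on $W_k$ as an isometry into $\mathcal G_k$ whose range is orthogonal to the finitely many points selected so far. However $U$ is completed under this rule, a point $x$ of round $k$ satisfies $U^*x\in V_{k-1}$. For $k\le N$, \eqref{eq:chain} then shows that $\widehat Bx$ depends only on $U|_{V_k}$, which is already defined. So the construction is consistent.

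The operator $\widehat B$ is unitarily equivalent to $B\oplus\mu\id$, hence belongs to $\cB$, and it vanishes at the unit vector $U\mathsf e_0$. The output satisfies $U^*z\in V_N$, so $\|z-U\mathsf e_0\|\ge\|U^*z-\mathsf e_0\|\ge\tau$. Thus $\tau_N\ge\tau$. This contradiction proves \eqref{eq:term}.

\emph{Step 3: the expression $t$ defines a stationary method.} Let $t^1=0,t^2,\dots,t^p$ be the distinct expressions to which $\mathsf B$ is applied in forming $t$, and let $k_l=\min\{k:t^l\in\cT_k\}$. Then $k_1=0$ and $1\le k_l\le N-1$ for $l\ge2$. We can write $t^l=\sum_{j:k_j<k_l}c_{lj}\mathsf B(t^j)$ and $t=\sum_jc_j\mathsf B(t^j)$. Consider the recurrence
\[
y_n^1=y_{n-N}^1+\sum_jc_jBy^j_{n-N+k_j},\qquad
y_n^l=y^1_{n-k_l}+\sum_{j:k_j<k_l}c_{lj}By^j_{n-k_l+k_j}\quad(2\le l\le p).
\]
All the delays are positive, so this is a forward method with $p$ points. By induction on $k_l$, for $n\ge1$ we have
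\[
y^l_{n+k_l}=y_n^1+t^l\big(B(y_n^1+\cdot)\big)\qquad\text{and}\qquad y^1_{n+N}=y_n^1+t\big(B(y_n^1+\cdot)\big).
\]
For $B\in\cB$ and $s\in\zer B$, (C2) and \eqref{eq:term} give $\|y^1_{n+N}-s\|\le\tau\|y_n^1-s\|$. By (C1), $\|y^l_{n+k_l}-s\|$ is at most a fixed multiple of $\|y_n^1-s\|$, and the errors of $y_1,\dots,y_N$ are at most a fixed multiple of the initial errors. The method therefore has rate $\tau^{1/N}<\rho$, and Theorem~\ref{teo:rate} applies.

Finally, starting from $x_0=0$, the point $x_n$ is obtained in $n$ rounds. So $\widehat\tau_n\le2\rho^n/(1-\rho)$ for every $n$. Letting $\rho\downarrow\rho_*$ gives the last inequality in \eqref{eq:oracle}. The first holds by the definition of $\rho_*$, and the second follows by taking $A=0$.
\end{proof}

\begin{rem}
If the members of $\cB$ are $\mu$-strongly monotone and $\beta$-Lipschitzian, then one forward step gives $\tau_1\le\sqrt{1-\mu^2/\beta^2}$, so $\rho_*<1$. Theorem~\ref{teo:oracle} applies in particular to the class of all such operators. Its proof needs neither the value of $\rho_*$ nor interpolation conditions for the class.
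\end{rem}

\section{Applications}\label{sec:app}
\subsection{Partial Inverses and Sums of Maximally Monotone Operators}
Algorithm~\ref{algo:main} uses the same parameter $\gamma$ in every resolvent. It can therefore be combined with the partial inverse by the substitution used in \cite{Roldan}.

\begin{cor}\label{cor:PI}
Under the assumptions of Theorem~\ref{teo:weak}, consider Problem~\ref{prob:main} with $\bB\in\cB$. Run the backward extension given by that theorem with $\gamma^{-1}(\gamma A)_V$ in place of $A$ and $P_VB_iP_V$ in place of $B_i$. Then $(P_Vx_n)$ converges weakly to a solution to Problem~\ref{prob:main}. After initialization, each iteration needs one activation of each $B_i$, one evaluation of $J_{\gamma A}$, and two projections onto $V$.
\end{cor}

\begin{proof}
The tuple $(P_VB_iP_V)_i$ is the direct sum of a compression of $\bB$ and the zero tuple, so it belongs to $\cB$. By the definition of the partial inverse, $z$ is a zero of $\gamma^{-1}(\gamma A)_V+P_VBP_V$ if and only if
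\[
\gamma^{-1}P_{V^\bot}z-P_VBP_Vz\in A(P_Vz).
\]
Hence $P_V$ maps these zeros onto the solution set of Problem~\ref{prob:main}. The convergence follows from Theorem~\ref{teo:weak}.

For the cost, store the components of $y_n$ in $V$ and $V^\bot$ separately, together with the values $B_iP_Vy_n$. One projection of a linear combination of these values gives both components of $v_n$, and hence of $u_n$. By \eqref{eq:resPI}, one projection of $J_{\gamma A}u_n$ gives both components of $x_n$, and hence of $y_n$.
\end{proof}

\begin{rem}
Let $A_1,\dots,A_K$ be maximally monotone. Apply Corollary~\ref{cor:PI} in $\H^K$ to $A=KA_1\times\dots\times KA_K$, to the direct sum of $K$ copies of $\bB$, and to the diagonal subspace $V$. We obtain a weakly convergent method for every solvable inclusion $0\in\sum_kA_kx+Bx$. It uses one resolvent of each $A_k$ and one activation of each $B_i$ per iteration. Its step-size is that of the forward method, whatever the value of $K$.
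\end{rem}

\subsection{Two Examples}
\begin{ejem}
The triple momentum method \cite{VFL} has the form in Remark~\ref{rem:rate}(2) and rate $1-\sqrt{\mu/\beta}$ on the $\beta$-Lipschitzian gradients of $\mu$-strongly convex functions $f$, where $0<\mu<\beta$. For every $\rho\in\left]1-\sqrt{\mu/\beta},1\right[$, Theorem~\ref{teo:rate} gives a method for $0\in Ax+\nabla f(x)$ that satisfies \eqref{eq:bound} with one gradient and one resolvent per iteration. When $A$ is a subdifferential, the endpoint rate is attained in \cite{UTDT}. Here $A$ is any maximally monotone operator.
\end{ejem}

\begin{ejem}
We illustrate Definition~\ref{def:diss} on \eqref{eq:OG}. Let $\cB$ consist of the pairs with $B_1$ monotone and $\beta$-Lipschitzian and $B_2$ $\zeta^{-1}$-cocoercive, with scalar member $(\beta\id,0)$. Let $\lambda>0$, set $\kappa=\lambda\beta$, and assume that
\begin{equation}\label{eq:range}
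3\kappa^2+\frac{\lambda\zeta}2(1+\kappa)^2<1.
\end{equation}
The characteristic polynomial for the scalar member is $z^2-(1-2\kappa)z-\kappa$. It is negative at $0$ and, since $\kappa<2/3$, positive at $\pm1$. So (a) holds.

For an orbit of a centered pair, write $b_n=\lambda B_1y_n$, $c_n=\lambda B_2y_n$, $\Delta y_n=y_n-y_{n-1}$, $\Delta b_n=b_n-b_{n-1}$, and $W_n=\|y_n+b_{n-1}\|^2-2\|b_{n-1}\|^2$. Expanding with \eqref{eq:OG} gives
\[
W_{n+1}-W_n+\|\Delta y_{n+1}\|^2+2\scal{y_n}{b_n+c_n}=3\|\Delta b_n\|^2-2\scal{c_n}{\Delta y_{n+1}-\Delta b_n}.
\]
Choose $\eta>\lambda\zeta/2$ with $3\kappa^2+\eta(1+\kappa)^2<1$. We have $\|\Delta b_n\|\le\kappa\|\Delta y_n\|$ and $\|c_n\|^2\le\lambda\zeta\scal{y_n}{c_n}$. By Young's inequality, the right-hand side above is at most
\[
3\kappa^2\|\Delta y_n\|^2+\frac{\lambda\zeta}\eta\scal{y_n}{c_n}+\eta(1+\kappa)\big(\|\Delta y_{n+1}\|^2+\kappa\|\Delta y_n\|^2\big).
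\]
Thus $\mathcal E_n=W_n+(3\kappa^2+\eta\kappa(1+\kappa))\|\Delta y_n\|^2$ satisfies $\mathcal E_{n+1}+\delta D_{n+1}\le\mathcal E_n$ for a fixed $\delta>0$. Since $b_{n-1}=-\Delta y_n-\Delta b_{n-1}-c_{n-1}$, the number $\mathcal E_n$ differs from the form $\|y_n\|^2+2\scal{y_n}{b_{n-1}}$ by at most a fixed multiple of $D_n+D_{n-1}$. Dividing by $\delta$ gives (b).

Corollary~\ref{cor:PI} therefore solves the problem of \cite{Roldan}, with the same numbers of activations, resolvents, and projections, under \eqref{eq:range}. This range includes every $\lambda\le2/(4\beta+\zeta)$, because $3\kappa^2+(1-2\kappa)(1+\kappa)^2=1-2\kappa^3$. When $B_2=0$, letting $\zeta\downarrow0$ gives $\lambda\beta<1/\sqrt3$. No splitting that reduces to \eqref{eq:OG} for $A=0$ can exceed this threshold, since \eqref{eq:OG} diverges beyond it on a rotation \cite[Theorem~2]{Shehu}.
\end{ejem}

\section{Conclusions}
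On admissible classes, the design of stationary splitting methods for $0\in Ax+Bx$ reduces to the case $A=0$. Uniform linear rates carry over with an arbitrarily small loss. On monotone classes, the step-sizes of dissipative single-point methods carry over unchanged, also with a subspace constraint. On closed classes with $m=1$ and $\rho_*<1$, the operator $A$ changes the deterministic minimax error after $N$ rounds by at most a factor independent of $N$. We leave open whether the endpoint $\rho=\varrho$ can always be reached with finite memory, and whether Theorem~\ref{teo:oracle} has an analogue in which individual activations are counted instead of rounds.

\end{document}
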